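# THE PRICE OF COMBINING DENOISERS LOCALLY UNDER IMPULSE OR MIXED GAUSSIAN-IMPULSE NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well one can imitate an oracle that segments an image and applies the best of $K$ given denoisers on each region. The image has $N$ pixels and finitely many gray levels. The noise is random-valued impulse noise, possibly mixed with quantized Gaussian noise, and its parameters are fixed and known. The denoisers are arbitrary, and they all use the same noisy image. If the oracle may use any contour of length at most $\Lambda$, with $8\sqrt N\le\Lambda\le N$, we show that the optimal worst-case excess of total squared error has exact order $\min\{N,\Lambda\log(KN/\Lambda)\}$. If the contour, image frame included, must be connected, a double logarithm appears: for fixed $K$ and $16\sqrt N\le\Lambda\le N^{1-\varepsilon}$, the order lies between $\Lambda\log\log N$ and $\Lambda(\log\log N)^{3/2}$. The upper bounds are existence results. The lower bounds use denoisers based on patch dictionaries.

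**Key words.** denoising, impulse noise, aggregation, oracle inequality, minimax lower bound, segmentation, rectifiable curves.

## 1. Introduction

No single method removes impulse noise equally well from all parts of an image. Delon and Desolneux [6] found that their patch-based scheme PARIGI gains several decibels on regular stripes, while a variational method seems slightly better on fur. They closed their paper with two proposals: to let several methods collaborate according to the local content of the image, and to look for theoretical bounds. In this paper, we bound what such a collaboration can guarantee.

The natural benchmark is an oracle that knows the clean image, draws a contour, and chooses a denoiser on each side of it. The difficulty is that only one noisy image is available. It serves both to run the denoisers and to judge them. Moreover, a scheme such as PARIGI selects nearest neighbors, thresholds and iterates, so it is a discontinuous function of the data.

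Earlier guarantees either restrict the denoisers or concern one choice for the whole signal. Aggregation is well understood for candidates independent of the data [3] and for affine estimators [4]. Selection among Lipschitz estimators is studied in [1]. Local combinations driven by risk estimates are used in imaging [5, 11]. For discrete noise, one can compete with all sliding-window rules [20], and with rules that change between segments [14] or between regions of a quadtree [15]. These last results are the closest to our local setting, but they need small windows. The closest work on arbitrary denoisers is that of Ordentlich [16]. He shows that minimizing an unbiased loss estimate can fail, and that on the binary symmetric channel a randomized rule asymptotically matches the better of two denoisers.

We allow arbitrary denoisers and an unknown segmentation at the same time. Under the assumptions listed in the abstract, we obtain two results.

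- For unrestricted contours of length $\Lambda$, the price of imitating the oracle has exact order $\min\{N,\Lambda\log(KN/\Lambda)\}$ (Theorem 5.1). The excess error per pixel can therefore be made to vanish if and only if $\Lambda\log K=o(N)$.
- For connected contours and fixed $K$, the price per unit length lies between $\log\log N$ and $(\log\log N)^{3/2}$ (Theorem 6.1). We do not close this last gap.

The second result falls strictly between two natural guesses. For candidates independent of the data, the price per unit length is bounded. On the other hand, a region can collect about $(\log N)^{3/4}$ units of white noise per unit length of its boundary [12, 7]. We show that no choice of denoisers can turn this much noise into error.

Several ingredients are borrowed. Lemma 3.2 is a form of the Margulis–Russo formula [19], applied to entropies as in coding theory [13]. The lower bounds use the square-root transition window of random codes [17]. Section 6 uses a decomposition theorem of Jones [10], lattice animal counting [2], an entropy bound on selection bias [18], and a telescoping argument familiar from random partitions of metric spaces [8].

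Section 2 defines the problem. Section 3 reduces it to a question about information, and Section 4 builds the examples. Arbitrary contours are treated in Section 5 and connected contours in Section 6.

## 2. Local collaboration of denoisers

**2.1. Noise model.** Let $n=2^d$ and $N=n^2$. The set $\Omega$ of pixels consists of the unit squares of $[0,n]^2$. A clean image $u$ takes its values in $\mathcal G=\{0,\dots,M\}$, with $M\ge1$. We observe
$$U(x)=(1-T(x))\,[u(x)+W(x)]+T(x)V(x).$$
Here $T(x)$ is Bernoulli with parameter $p\in(0,1)$, $V(x)$ is uniform on $\mathcal G$, and $W(x)\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. All these variables are independent. The bracket denotes the nearest element of $\mathcal G$. This is the model of [6] with quantized output.

The parameters $M,p,\sigma$ are fixed and known. Positive constants $c,C$ may depend on them and may change from line to line. We always assume that $n$ is large enough.

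Let $\mathsf P(a,b)=\mathbb P(U(x)=b\mid u(x)=a)$. All entries of this matrix are at least $\kappa=p/(M+1)$. The matrix is also invertible. Indeed, a row vector $\mu$ with $\mu\mathsf P=0$ has sum zero, so it is annihilated by the non-impulse part of $\mathsf P$. This settles the case $\sigma=0$. If $\sigma>0$, the function $\sum_a\mu_ae^{-(t-a)^2/2\sigma^2}$ has zero integral on each of the $M+1$ rounding intervals, so it has $M+1$ zeros. It is a positive function times a polynomial of degree at most $M$ in $e^{t/\sigma^2}$. Hence $\mu=0$.

**2.2. The price of a family of label maps.** A *denoiser* is any map $F:\mathcal G^\Omega\to[0,M]^\Omega$. Its risk is
$$\mathcal R(F,u)=\mathbb E\sum_{x\in\Omega}(F(U)(x)-u(x))^2.$$
Given $F_1,\dots,F_K$ and a *label map* $J:\Omega\to\{1,\dots,K\}$, the hybrid denoiser $F_J$ uses $F_{J(x)}$ at pixel $x$. The *contour* $\Gamma(J)$ is the union of the image frame and of the closed unit edges separating different labels. Its length is $|\Gamma(J)|\ge4n$.

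The *price* of a family $\mathcal L$ of label maps is
$$\Pi(\mathcal L)=\sup_{F_1,\dots,F_K}\ \min_{\hat F}\ \max_{u,\ J\in\mathcal L}\ \big[\mathcal R(\hat F,u)-\mathcal R(F_J,u)\big].$$
The denoiser $\hat F$ may depend on $F_1,\dots,F_K$, but not on $u$ or $J$. Clearly $\Pi(\mathcal L)\le M^2N$.

## 3. Information carried by a noisy pixel

A *prior* is the law of a finitely valued random element that is independent of $(T,V,W)$ and determines $u$. Events and variables determined by this element are called *hidden*. Conditioning a prior on a hidden event gives another prior.

Write $U_{-x}$ for the noisy image without pixel $x$. For a hidden variable $Z$, define the conditional mutual information
$$I_x(Z)=I\big(Z;U(x)\mid U_{-x}\big).$$

**3.1. Bayesian form of the price.**

**Proposition 3.1.** *We have $\Pi(\mathcal L)\le C\sup\sum_xI_x(J(x))$, where the supremum is over all priors on pairs $(u,J)$ with $J\in\mathcal L$.*

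*Proof.* There are finitely many pairs $(u,J)$, and the risk is convex and continuous in $\hat F$, which ranges over a compact convex set. By the minimax theorem, we may choose a prior first and $\hat F$ second. The best $\hat F$ is then $\mathbb E[u\mid U]$. The best $F_j$ at pixel $x$ is $\mathbb E[u(x)\mid U,J(x)=j]$. By orthogonality,
$$\Pi(\mathcal L)=\sup\sum_x\mathbb E\big(\mathbb E[u(x)\mid U,J(x)]-\mathbb E[u(x)\mid U]\big)^2.$$

Fix $x$ and condition on $U_{-x}$. Let $\mu$ be the law of $u(x)$, and let $\mu_j$ be its law given also $J(x)=j$. The corresponding laws of $U(x)$ are $\mu\mathsf P$ and $\mu_j\mathsf P$. The posterior mean
$$\sum_aa\,\mu(a)\mathsf P(a,b)\big/(\mu\mathsf P)(b)$$
is Lipschitz in $\mu$, because its denominator is at least $\kappa$. Invertibility and Pinsker's inequality give $\|\mu_j-\mu\|_1^2\le C\,\mathrm{KL}(\mu_j\mathsf P\,\|\,\mu\mathsf P)$. The average of this divergence is $I_x(J(x))$. ∎

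**3.2. Energies of hidden events.** For a hidden event $A$, put $m_A=\mathbb P(A\mid U)$ and $m_A^x=\mathbb P(A\mid U_{-x})$. Null events contribute zero to all formulas below. Bayes' rule gives
$$\kappa\le m_A/m_A^x\le1/\kappa.\tag{3.1}$$
For a convex function $\varphi$, define
$$\mathcal E^\varphi_x(A)=\mathbb E[\varphi(m_A)-\varphi(m_A^x)]\ge0.$$
We omit the superscript when $\varphi(t)=t\log t$. Then $I_x(Z)=\sum_z\mathcal E_x(Z=z)$. Taylor's formula and (3.1) give
$$\mathcal E_x(A)\asymp\mathbb E\frac{(m_A-m_A^x)^2}{m_A^x}\le C\,\mathbb P(A).\tag{3.2}$$

By the log-sum inequality, $\mathcal E_x$ is subadditive on disjoint unions. If the events $A_i$ partition $H$, the chain rule reads
$$\sum_i\mathcal E_x(A_i)=\mathcal E_x(H)+\mathbb P(H)\sum_i\mathcal E_x(A_i\mid H),\tag{3.3}$$
where the last terms are computed under the conditioned prior.

Set $S_x=T(x)/p-1$. For a point $\xi$ of the plane, the symbols $\mathcal E_\xi$, $I_\xi$, $S_\xi$ refer to the pixel containing $\xi$. They are zero outside the image. For a planar set $B$ of area $|B|$, let $S_B=\int_BS_\xi\,d\xi$. This variable is centered and independent of all hidden events. Hoeffding's inequality gives
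$$\mathbb P\big(|S_B|>t\sqrt{|B|}\big)\le2e^{-ct^2}.\tag{3.4}$$

**Lemma 3.2.** *Let $\varphi$ be convex and differentiable on $(0,1]$, and put*
$$g_A=m_A\varphi'(m_A)-\varphi(m_A)-\mathbf 1_A\varphi'(m_A).$$
*Then $\mathcal E_x^\varphi(A)\le\mathbb E[S_xg_A]$.*

Since $g_A$ does not depend on $x$, summing over a region brings in only the square root of its area. This is where we use the impulse noise.

*Proof.* We have $\mathbb Eg_A=-\mathbb E\varphi(m_A)$. Conditionally on $T(x)=1$, the value $U(x)$ is independent of $(A,U_{-x})$. Thus $\mathbb P(A\mid U,T(x)=1)=m_A^x$. By convexity,
$$\mathbb E[g_A\mid T(x)=1]=-\mathbb E\big[\varphi(m_A)+\varphi'(m_A)(m_A^x-m_A)\,\big|\,T(x)=1\big]\ge-\mathbb E\varphi(m_A^x).$$
Finally, $\mathbb E[S_xg_A]=\mathbb E[g_A\mid T(x)=1]-\mathbb Eg_A$. ∎

For $\varphi(t)=t\log t$, we obtain
$$\int_B\mathcal E_\xi(A)\,d\xi\le\mathbb E\Big[S_B\Big(m_A+\mathbf 1_A\log\frac1{m_A}\Big)\Big].\tag{3.5}$$

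Let $h(s)=s\log(e/s)$, which is concave and increasing on $[0,1]$. For $s\in[0,1]$ and $t\in(0,1]$,
$$h(s)\le s\log(1/t)+t,\qquad s\log^2s\le4s\log^2t+Ct.\tag{3.6}$$
The second inequality follows by comparing $s$ with $t^2$.

**Lemma 3.3.** *If $\mathbb P(A)=\rho$, then*
$$\int_B\big(\mathcal E_\xi(A)+\mathcal E_\xi(A^c)\big)\,d\xi\le C\sqrt{|B|}\,h(\rho).$$

*Proof.* Suppose that $X\ge0$, $\mathbb EX\le\rho$ and $\mathbb EX^2\le\rho$. Cut at $|S_B|=C\sqrt{|B|\log(e/\rho)}$, and use Cauchy–Schwarz and (3.4) above this level. This gives $\mathbb E[|S_B|X]\le C\sqrt{|B|}\,h(\rho)$.

The bound applies to $X=m_A$. It also applies to $X=\mathbf 1_{A^c}\log(1/m_{A^c})$, because $t\log(1/t)\le1-t$ and $t\log^2t\le(1-t)^2$. Since $\mathbb ES_B=0$, this handles every term of (3.5), for both $A$ and $A^c$, except one.

For the remaining term, independence of $A$ and $S_B$ gives
$$\mathbb E\big[|S_B|\mathbf 1_A\log(1/m_A)\big]\le C\sqrt{|B|\rho}\,\big(\mathbb E[m_A\log^2m_A]\big)^{1/2}.$$
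We conclude by (3.6) with $t=\rho/e$. ∎

## 4. Examples built from patch dictionaries

All our examples consist of independent blocks. A block usually contains an unstructured texture. Occasionally it contains a patch from a dictionary, whose size is tuned so that the patch is barely recognizable through the noise.

**Lemma 4.1.** *There are constants $\rho_0\in(0,1/16]$ and $k_0$ with the following property. Take a block of $k\ge k_0$ pixels, let $0<\rho\le\rho_0$, and put $\beta=\log((K-1)/\rho)$. There is a prior on a label $j\in\{1,\dots,K\}$ and an image $u$ on the block such that $\mathbb P(j\ne1)=\rho$ and*
$$\mathbb E\Big[\mathbf 1_{j\ne1}\big\|\mathbb E[u\mid U,j]-\mathbb E[u\mid U]\big\|^2\Big]\ge c\rho\min\{k,\beta\sqrt k\}.\tag{4.1}$$

*Proof.* Let $\mathbb P_0$ be the uniform law on $\{0,M\}^k$. Given $j=1$, draw $u$ from $\mathbb P_0$. Each other label has probability $\rho/(K-1)$ and its own dictionary of $D$ patches, from which $u$ is drawn uniformly. We draw all dictionary entries independently from $\mathbb P_0$ and prove (4.1) on average over the dictionaries. It then holds for some fixed dictionaries.

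Under $\mathbb P_0$, the posterior mean of each pixel lies in $[\delta M,(1-\delta)M]$, where $\delta=\kappa/2$. For a patch $v$, let $Z(v)=\mathbb P(U\mid v)/\mathbb P_0(U)$.

Condition on $j\ne1$, on the chosen entry $u$, and on $U$. Every other entry $v$ satisfies $\mathbb EZ(v)=1$. By Markov's inequality, both of the following hold with probability at least $1/2$:

- the other entries of dictionary $j$ have total $Z$ at most $4D$;
- the other entries of all dictionaries have total $Z$ at most $4(K-1)D$.

Suppose this happens, and suppose also that
$$16D/\delta\le Z(u)\le e^\beta D/4.\tag{4.2}$$
The first inequality puts $\mathbb E[u\mid U,j]$ within $\delta M/4$ of $u$ at every pixel. By the second, the posterior odds against label 1 are at most $(1/4+4\rho)/(1-\rho)\le1$. As $u$ takes only extreme values, $\mathbb E[u\mid U]$ is then at distance at least $\delta M/2$ from $u$ at every pixel. The squared norm in (4.1) is therefore at least $ck$.

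It remains to choose $D$. The variable $\log Z(u)$ is a sum of $k$ bounded i.i.d. terms with mean $\iota>0$. With probability at least $1/2$ it lies within $C\sqrt k$ of $k\iota$. Put $\omega=\beta-\log(128/\delta)$, which is at least $\beta/2$ if $\rho_0$ is small. By the pigeonhole principle, some interval $[t,t+\omega]$ with $t\ge k\iota-C\sqrt k$ contains $\log Z(u)$ with probability at least $c\min\{1,\beta/\sqrt k\}$.

Take $D=\lfloor\delta e^t/16\rfloor$. For large $k_0$ we have $D\ge\delta e^t/32$, so (4.2) holds on this interval. ∎

**Lemma 4.2.** *Consider disjoint blocks of sizes $k_i\ge k_0$, with rates $0<\rho_i\le\rho_0$ and nonnegative costs $c_i\le\Lambda/6$ such that $\sum_i\rho_ic_i\le\Lambda/6$. Assume that whenever blocks of total cost at most $\Lambda/2$ receive labels in $\{2,\dots,K\}$, and the other blocks receive label 1, this labeling extends to a map in $\mathcal L$. Then*
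$$\Pi(\mathcal L)\ge c\sum_i\rho_i\min\Big\{k_i,\ \sqrt{k_i}\log\frac{K-1}{\rho_i}\Big\}.$$

*Proof.* Use Lemma 4.1 independently on the blocks, with labels $j_i$. On block $i$, set $F_1=\mathbb E[u\mid U]$, and set $F_j=\mathbb E[u\mid U,j_i=j]$ for $j\ge2$. Outside the blocks, set $u$ and all denoisers to zero.

Call block $i$ active if $j_i\ne1$. Give it the label $j_i$ if the active blocks preceding it have total cost at most $\Lambda/3$, and the label 1 otherwise. The resulting labeling has cost at most $\Lambda/2$, so it extends to some $J\in\mathcal L$.

The condition on the preceding blocks is independent of block $i$, and it has probability at least $1/2$. By orthogonality, $\mathbb E[\mathcal R(F_1,u)-\mathcal R(F_J,u)]$ is thus at least half the sum of the left sides of (4.1). No $\hat F$ has a smaller average risk than the Bayes rule $F_1$. ∎

## 5. Arbitrary contours

Let $\mathcal L_\Lambda$ be the family of all label maps with $|\Gamma(J)|\le\Lambda$.

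**Theorem 5.1.** *For $K\ge2$ and $8n\le\Lambda\le N$,*
$$\Pi(\mathcal L_\Lambda)\asymp\min\Big\{N,\ \Lambda\log\frac{KN}\Lambda\Big\}.$$

The upper bound cannot come from counting the hybrids. There are at least $e^{c\sqrt N}$ of them, and Lemma 4.1 shows that this many unrelated denoisers can have a price of order $N$.

*Proof of the lower bound.* Tile the image with squares of side $\ell$, where $\ell$ is the least power of two not below $\max\{\sqrt{k_0},t\}$ and $1\le t\le N/\Lambda$. Give each square the cost $4\ell$ and the rate $\rho=c_1\Lambda\ell/N$. For a small constant $c_1$, Lemma 4.2 applies and gives
$$\Pi(\mathcal L_\Lambda)\ge c\Lambda\min\{\ell,\ \log((K-1)/\rho)\}.$$
The choice $t=\sqrt{N/\Lambda}$ yields $c\Lambda\log(N/\Lambda)$. The choice $t=N/\Lambda$ yields $c\min\{N,\Lambda\log K\}$. The larger of the two has the required order. ∎

*Proof of the upper bound.* Let $E$ be a hidden set of pixels with expected perimeter $\lambda\in(0,4N]$. We first show that
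$$\sum_xI_x(\mathbf 1_E(x))\le C\lambda\log(8N/\lambda).\tag{5.1}$$

Every vertex of $\partial E$ has even degree. Hence each connected component $\gamma$ of $\partial E$ bounds a set $E_\gamma$ contained in the bounding box of $\gamma$, and $\mathbf 1_E=\sum_\gamma\mathbf 1_{E_\gamma}$ modulo 2.

We attach a state $Z_Q\in\{0,1,*\}$ to each closed dyadic square $Q$ of side $\ell$.

- If $\ell\ge2$ and $Q$ meets a component of length at least $\ell$, then $Z_Q=*$.
- Otherwise, $Z_Q$ is the value of $\sum_{|\gamma|\ge\ell}\mathbf 1_{E_\gamma}$ modulo 2, which is constant on the pixels of $Q$.

For a pixel, the state is $\mathbf 1_E(x)$. Let $\hat Q$ denote the parent of $Q$, and give the whole image a fictitious parent with state 0. The chain rule gives $I_x(Z_Q)\le I_x(Z_{\hat Q})+I_x(Z_Q\mid Z_{\hat Q})$. Iterating,
$$\sum_xI_x(\mathbf 1_E(x))\le\sum_Q\sum_{x\subset Q}I_x(Z_Q\mid Z_{\hat Q}).$$
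Put $\rho_Q=\mathbb P(Z_{\hat Q}\ne*,\ Z_Q\ne Z_{\hat Q})$. Apply Lemma 3.3 conditionally on $Z_{\hat Q}$ and use the concavity of $h$. The term indexed by $Q$ is at most
$$C\ell\,\big(\mathbb P(Z_{\hat Q}=*)+h(\rho_Q)\big).$$

A component of length $|\gamma|\ge2\ell$ meets at most $C|\gamma|/\ell$ squares of side $2\ell$. The first terms therefore sum to at most
$$C\sum_\ell\min\{\lambda,N/\ell\}\le C\lambda\log(8N/\lambda).$$

The event defining $\rho_Q$ requires a component with $\ell\le|\gamma|<2\ell$ whose bounding box meets $Q$. (For $\ell=n$, read $|\gamma|\ge n$.) Each component accounts for a bounded number of squares, so $\sum_Q\ell(Q)\rho_Q\le C\lambda$, where $\ell(Q)$ is the side of $Q$. Also $\sum_Q\ell(Q)\le2N$. Inequality (3.6) with $t=\lambda/8N$ now gives (5.1).

Apply (5.1) to each set $\{J=k\}$. Their expected perimeters $\lambda_k$ sum to at most $2\Lambda$. Therefore
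$$\sum_xI_x(J(x))\le C\sum_k\lambda_k\log\frac{8N}{\lambda_k}\le C\sum_k\Big(\lambda_k\log\frac{8KN}\Lambda+\frac\Lambda K\Big)\le C\Lambda\log\frac{KN}\Lambda.$$
Proposition 3.1 and the trivial bound $M^2N$ complete the proof. ∎

## 6. Connected contours

The preceding example scatters many islands over the image. We now consider the family $\mathcal L^{\rm c}_\Lambda$ of label maps whose contour, frame included, is connected and has length at most $\Lambda$.

**Theorem 6.1.** *For $K\ge2$ and $\Lambda\ge4n$,*
$$\Pi(\mathcal L_\Lambda^{\rm c})\le C\Lambda\big(\log K+(\log\log N)^{3/2}\big).$$
*Conversely, fix $\varepsilon>0$. If $2\le K\le N$, $16n\le\Lambda\le N^{1-\varepsilon}$, and $n$ is large enough in terms of $\varepsilon$, then*
$$\Pi(\mathcal L_\Lambda^{\rm c})\ge c\Lambda\big(\log K+\log\log N\big).$$

For $K=2$, the family has $e^{O(\Lambda)}$ elements. If $F_1$ and $F_2$ were fixed images, classical aggregation [3], applied to a bounded unbiased estimate of each pixel, would cost $O(\Lambda)$. The double logarithm is thus caused by the reuse of the data.

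**6.1. The lower bound.** Let $w$ be the power of two in $[8N/\Lambda,16N/\Lambda)$. Cut the image into horizontal bands of height $w$, and give label 2 to the bottom row of each band. Together with the frame, this uses a length of at most $4n+2N/w\le\Lambda/2$.

In each band, for every power of two $\ell\in[\sqrt w,w/2]$, place the blocks
$$[i\ell+\ell/4,\ i\ell+3\ell/4]\times[5\ell/4,\ 7\ell/4],\qquad0\le i<n/\ell.$$
Heights are measured from the bottom of the band. When a block has a label other than 1, join it to the bottom row by a vertical stem of label 2 with abscissas in $[i\ell+\ell/2,\ i\ell+\ell/2+1]$. All remaining pixels have label 1.

The number $i\ell+\ell/2$ is a multiple of every smaller scale. So the stem passes between the smaller blocks and touches neither them nor another stem. The contour is therefore connected, and a block with its stem adds a length of at most $5\ell\le\Lambda/6$.

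Let $s$ be the number of scales, so that $s\ge c\varepsilon\log N$. Give each block the cost $5\ell$ and the rate $\rho_0/s$. There are $N/(w\ell)$ blocks at scale $\ell$, so the expected total cost is $5\rho_0N/w\le\Lambda/6$. For large $n$, the number $\beta=\log((K-1)s/\rho_0)$ is at most $\sqrt w/2$. Lemma 4.2 gives
$$\Pi(\mathcal L^{\rm c}_\Lambda)\ge c\sum_\ell\frac N{w\ell}\,\frac{\rho_0}s\,\ell\beta\ge c\Lambda\beta\ge c\Lambda(\log K+\log\log N).\qquad∎$$

For the upper bound, we cut the regions into star-shaped pieces. We pay separately for the positions of the pieces and for their shapes. Recall that $d=\log_2n$, so that $\log d\asymp\log\log N$. In the next three lemmas, constants may also depend on a fixed parameter $a\ge1$.

**6.2. The cost of the positions.** Consider a grid of squares of side $\ell$. To each square $Q$ attach a fixed measurable set $Q^*$, all of whose points are within distance $a\ell$ of $Q$. A random set $\mathcal M$ of squares is *$\Lambda$-tied* if, almost surely, its squares lie within distance $a\ell$ of a connected set of length at most $\Lambda$ that contains a fixed point.

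Let $b$ be the power of two in $[d^4,2d^4)$. A *cell* is a square of the coarser grid of side $b\ell$.

**Lemma 6.2.** *Let $\Lambda\ge\ell$, and let $\mathcal M$ be $\Lambda$-tied, with arbitrary dependence on the noise. Put $\lambda=\ell\,\mathbb E|\mathcal M|$. Then*
$$\Big|\mathbb E\sum_{Q\in\mathcal M}S_{Q^*}\Big|\le C(\lambda\log d+\Lambda/d).$$

*Proof.* Fix a sign. For a deterministic set $\mathcal A$ of squares, put $X_{\mathcal A}=\pm\ell^{-1}\sum_{Q\in\mathcal A}S_{Q^*}$ and $q(\mathcal A)=\mathbb P(\mathcal M=\mathcal A)$. The sets $Q^*$ have bounded overlap, so Hoeffding's lemma gives $\mathbb Ee^{X_{\mathcal A}}\le e^{C|\mathcal A|}$. By Jensen's inequality,
$$\mathbb E\big[X_{\mathcal M}-C|\mathcal M|+\log q(\mathcal M)\big]\le\log\mathbb E\sum_{\mathcal A}q(\mathcal A)e^{X_{\mathcal A}-C|\mathcal A|}\le0.$$
Thus $\mathbb EX_{\mathcal M}\le C\,\mathbb E|\mathcal M|+H(\mathcal M)$, where $H$ denotes Shannon entropy.

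If $b\ell<\Lambda$, the closed cells meeting the connected set form a connected family of at most $C\Lambda/(b\ell)$ cells containing a fixed cell. There are at most $e^{C\Lambda/(b\ell)}$ such families. Once the family is known, at most $Cb^2\Lambda/\ell$ squares can belong to $\mathcal M$. If $b\ell\ge\Lambda$, the same number of candidates is fixed in advance.

The entropy of an event of probability $\rho$ is at most $h(\rho)$. Summing over the candidates and using (3.6) with $t=b^{-3}$, we get
$$H(\mathcal M)\le3\,\mathbb E|\mathcal M|\log b+C\Lambda/(b\ell).$$
Multiplying by $\ell$ proves the lemma. ∎

**Lemma 6.3.** *Let $\Lambda\ge n$, and let $\mathcal M$ be a hidden $\Lambda$-tied set of dyadic squares of the image, all of side $\ell\ge1$. With $\lambda=\ell\,\mathbb E|\mathcal M|$,*
$$\sum_Q\int_{Q^*}\mathcal E_\xi(Q\in\mathcal M)\,d\xi\le C(\lambda\log d+\Lambda/d).$$

*Proof.* Write $m_Q=\mathbb P(Q\in\mathcal M\mid U)$ and apply (3.5). The term $\mathbb E\sum_QS_{Q^*}m_Q$ equals $\mathbb E\sum_{Q\in\mathcal M'}S_{Q^*}$, where $\mathcal M'$ is a fresh posterior sample of $\mathcal M$. This sample has the same law as $\mathcal M$, so Lemma 6.2 bounds the term.

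For a cell $P$, let $m_P$ be the posterior probability that $P$ contains a square of $\mathcal M$. If $b\ell\ge n$, use a single cell and put $m_P=1$ instead. For $Q\subset P$, write
$$\log(1/m_Q)=\log(m_P/m_Q)+\log(1/m_P).$$

The set $\mathcal M$ is independent of the noise, and the sets $Q^*$ have bounded overlap. Hence
$$\mathbb E\sum_{Q\in\mathcal M}S_{Q^*}^2\le C\ell\lambda,\qquad\mathbb E\sum_P\Big(\sum_{Q\in\mathcal M,\,Q\subset P}S_{Q^*}\Big)^2\le C\ell\lambda.$$
By Cauchy–Schwarz, the rest of (3.5) is at most
$$C\sqrt{\ell\lambda}\,\Big[\Big(\mathbb E\sum_Qm_Q\log^2\frac{m_Q}{m_P}\Big)^{1/2}+\Big(\mathbb E\sum_Pm_P\log^2m_P\Big)^{1/2}\Big].$$

By (3.6) with $t=b^{-3}$, the first expectation is at most $C(\lambda\log^2b+\Lambda/b)/\ell$. The second vanishes if $b\ell\ge n$. Otherwise at most $C\Lambda/(b\ell)$ cells are occupied, and (3.6) with $t=1/N$ bounds it by $Cd^2\Lambda/(b\ell)$. The total is at most $C(\lambda\log d+\sqrt{\lambda\Lambda}/d)$, which suffices. ∎

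**6.3. The cost of one shape.**

**Lemma 6.4.** *Fix a point $o$ and a number $L\in[1,n]$. Let $r$ be a hidden $aL$-Lipschitz function on the circle with values in $[L,aL]$, and let $O=\{o+te^{i\vartheta}:0\le t<r(\vartheta)\}$. Then*
$$\int I_\xi(\mathbf 1_O(\xi))\,d\xi\le CL(\log d)^{3/2}.$$

Locating the boundary scale by scale would cost about $L$ at each of $d$ scales. We avoid this by using a convex function that discounts locations of small posterior probability. The costs of the different scales then telescope.

*Proof.* Take $o=0$. Only the annulus $L\le|\xi|\le aL$ contributes. Put
$$\alpha=1/\log d,\qquad\varphi(t)=t^{1+\alpha}/\alpha.$$

*Step 1: a tree of events.* The *roots* are the squares of a grid of side $L/4$ that meet the annulus. Subdivide each root dyadically $d$ times. The last squares, called *terminal*, have side at most 1. The function $v(te^{i\vartheta})=t-r(\vartheta)$ is $3a$-Lipschitz on each root.

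Choose a point $\xi_Q$ in each square $Q$. These points are arbitrary until Step 5. With $s=10a\,\ell(Q)$, define
$$H_Q=\{|v(\xi_Q)|\le s\},\qquad A_Q^\pm=H_{\hat Q}\cap\{\pm v(\xi_Q)>s\}.$$
For a root, $H_{\hat Q}$ is the sure event. For any other square, $v$ varies by at most $s$ on $\hat Q$. This gives the following properties.

- The events $A_Q^+$, $A_Q^-$, $H_Q$ partition $H_{\hat Q}$.
- On $A_Q^\pm$, the function $v$ has sign $\pm$ throughout $Q$.
- If $Q$ is not a root, then $|v|\le3s$ on $Q$ whenever $H_{\hat Q}$ holds.

By the last property and an area count, at each level at most $CL/\ell$ squares satisfy $H_{\hat Q}$. Hence
$$\sum_{\ell(Q)=\ell}\ell\,\mathbb P(H_{\hat Q})\le CL.\tag{6.1}$$

*Step 2: reduction to $\varphi$.* Fix $\xi$ in a pixel $x$, and let $A$ be $\{\xi\in O\}$ or its complement. Then $A$ is the disjoint union of $d+1$ events $A_i$ of the form $A_Q^\pm$ with $Q\ni\xi$, and of a remainder $A'\subset H_Q$ with $Q$ terminal.

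For an event $B$, write $e(B)=(m_B-m_B^x)^2/m_B^x$. Call $A_i$ *heavy* if $m^x_{A_i}\ge d^{-6}$. When $m_A^x\ge d^{-3}$, Cauchy–Schwarz gives
$$e(A)\le3\sum_{\text{heavy}}e(A_i)+3(d+1)d^{-3}\sum_ie(A_i)+3e(A').$$
We take expectations, integrate in $\xi$, and treat the three terms in reverse order.

By (3.2) and (6.1), the last term contributes at most $CL$.

By Lemma 3.3, (6.1), and (3.6) with $t=\ell/L$, we have $\sum_{Q,\pm}\int_Q\mathcal E_\xi(A_Q^\pm)\,d\xi\le CLd^2$. So the middle term also contributes at most $CL$.

For a heavy event, (3.1) and $(d^{-6})^\alpha=e^{-6}$ show that $\varphi''\ge c/m_{A_i}^x$ between $m_{A_i}$ and $m^x_{A_i}$. The first term therefore contributes at most $C\Sigma$, where
$$\Sigma=\sum_{Q,\pm}\int_Q\mathcal E^\varphi_\xi(A_Q^\pm)\,d\xi.$$

It remains to treat the case $m_A^x<d^{-3}$ and to bound $\Sigma$.

*Step 3: unlikely labels.* Put $\tau=d^{-3}/\kappa$. Let $\psi(t)=t\log(t/\tau)-t$ for $t\le\tau$, and $\psi(t)=-\tau$ for $t>\tau$. This function is convex, and (3.1) gives
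$$\mathbb E\big[e(A)\,;\ m_A^x<d^{-3}\big]\le C\,\mathcal E_\xi^\psi(A).$$

Take $A=\{\xi\in O\}$, and let $O_t=\{\xi:\mathbb P(\xi\in O\mid U)>t\}$. The function of Lemma 3.2 is
$$g_A=\min(m_A,\tau)+\mathbf 1_A\log_+(\tau/m_A)=\int_0^\tau\big(\mathbf 1_{O_t}(\xi)+t^{-1}\mathbf 1_{O\setminus O_t}(\xi)\big)\,dt.$$

The radial function $r_t$ of $O_t$ is a posterior quantile of $r$. It is therefore $aL$-Lipschitz, takes values in $[L,aL]$, and satisfies $\mathbb P(r(\vartheta)>r_t(\vartheta))\le t$. Thus $\operatorname{Per}(O_t)\le CL$. The perimeter of $O\setminus O_t$ is at most $CL$ times the measure of $\{r>r_t\}$, so
$$\mathbb E\big[\operatorname{Per}(O\setminus O_t)^2\big]\le CL^2t.$$

Let $\Xi$ be the maximum of $|S_P|/\ell(P)$ over the dyadic squares $P$ of the image with side at least 1. By (3.4), $\mathbb E\Xi^2\le Cd$. For a bounded set $B$ of finite perimeter, let $f_P$ be its density in $P$. Then
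$$S_B=\sum_PS_P(f_P-f_{\hat P}),$$
with $f_{\hat P}=0$ when $P$ is the whole image. The Poincaré inequality, and the isoperimetric inequality at the top level, bound $\sum_P\ell(P)|f_P-f_{\hat P}|$ by $C\operatorname{Per}(B)$ at each level. Hence $|S_B|\le Cd\,\Xi\operatorname{Per}(B)$.

Lemma 3.2 and Cauchy–Schwarz now give
$$\int\mathcal E^\psi_\xi(\xi\in O)\,d\xi\le Cd^{3/2}L\int_0^\tau(1+t^{-1/2})\,dt\le CL.$$
For $A=\{\xi\notin O\}$, the level sets are the complements of the domains given by the lower quantiles, up to null sets. The same estimate holds, since the total noise over the image has mean zero.

*Step 4: summing over the tree.* Add to $\Sigma$ the nonnegative terms $\int_Q\mathcal E_\xi^\varphi(H_Q)\,d\xi$ for the terminal squares. Apply Lemma 3.2 to $\varphi$, for which
$$g_A=m_A^{1+\alpha}-\frac{1+\alpha}\alpha\mathbf 1_Am_A^\alpha.$$
The variables $S_Q$ are additive over children, and $g$ is constant for the sure event. Therefore
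$$\Sigma\le\sum_Q\mathbb E\big[S_Q\,(g_{A_Q^+}+g_{A_Q^-}+g_{H_Q}-g_{H_{\hat Q}})\big]=\sum_Q\mathbb E\big[S_Q\big((1+\alpha)\Delta_Q-\alpha\Psi_Q\big)\big].$$
Here, writing $B_1,B_2,B_3$ for the three parts of $H_{\hat Q}$, $m_1,m_2,m_3$ for their posterior probabilities, and $m=m_1+m_2+m_3$, we have set
$$\Delta_Q=\frac1\alpha\sum_i\mathbf 1_{B_i}(m^\alpha-m_i^\alpha),\qquad\Psi_Q=\mathbb E[\Delta_Q\mid U]=\frac1\alpha\Big(m^{1+\alpha}-\sum_im_i^{1+\alpha}\Big).$$
Note that $0\le\alpha\Delta_Q\le\mathbf 1_{H_{\hat Q}}$. Put $\Psi=\sum_Q\ell(Q)\,\mathbb E\Psi_Q$.

The event $H_{\hat Q}$ is independent of $S_Q$. Cutting at $|S_Q|=z\ell(Q)$ and using (3.4) and (6.1), we obtain
$$\sum_Q\mathbb E[S_Q\Delta_Q]\le z\Psi+C\alpha^{-1}e^{-cz^2}(d+1)L.$$
With $z=C\sqrt{\log d}$, the last term is at most $CL$.

For the other term, draw a fresh posterior sample $r'$ of $r$. Compute the corresponding $\Delta'_Q$, and mark $Q$ with probability $\alpha\Delta'_Q$. The expected sum of $S_Q$ over the marked squares is $\alpha\sum_Q\mathbb E[S_Q\Psi_Q]$. At each level the marked squares are $CL$-tied, because they lie near the curve defined by $r'$, which we join to $o$ by a radius. Summing Lemma 6.2 over the levels gives
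$$\Big|\alpha\sum_Q\mathbb E[S_Q\Psi_Q]\Big|\le C(\alpha\Psi\log d+L).$$
Altogether,
$$\Sigma\le C\big(\sqrt{\log d}\;\Psi+L\big).\tag{6.2}$$

*Step 5: telescoping.* We show that $\Psi\le CL/\alpha$ on average when each $\xi_Q$ is uniform in $Q$. The roots contribute at most $CL/\alpha$.

For any other square, write $\xi_Q=te^{i\vartheta}$, and let $\mu_\vartheta$ be the posterior law of $r(\vartheta)$. The formula for $\Psi_Q$ is nondecreasing in each $m_i$. We may therefore enlarge the three events to
$$t-r(\vartheta)\in[-3s,-s),\qquad t-r(\vartheta)\in[-s,s],\qquad t-r(\vartheta)\in(s,3s].$$

Define $f_{\vartheta,y}(\eta)=\alpha^{-1}\mu_\vartheta([y-\eta,y+\eta])^\alpha$. This function of $\eta$ is nondecreasing and takes values in $[0,1/\alpha]$. Let $\delta$ be half the distance from $t-y$ to $\{\pm s,\pm3s\}$. If $|t-y|\le3s$, the interval that contains $y$ also contains $[y-\delta,y+\delta]$, and the union of the three intervals lies within $6s$ of $y$. Thus
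$$\Psi_Q\le\int_{|t-y|\le3s}\big(f_{\vartheta,y}(6s)-f_{\vartheta,y}(\delta)\big)\,\mu_\vartheta(dy).$$

Average over the points $\xi_Q$ at level $\ell$, using polar coordinates with $t\le CL$. As a function of $t$, the quantity $\delta$ has six linear pieces of slope $\pm1/2$. So the average of $\sum_{\ell(Q)=\ell}\ell\,\Psi_Q$ is at most
$$\frac{CL}\ell\int d\vartheta\int\mu_\vartheta(dy)\int_0^{6s}\big(f_{\vartheta,y}(6s)-f_{\vartheta,y}(\delta)\big)\,d\delta=CL\int d\vartheta\int\mu_\vartheta(dy)\int_{(0,6s]}\frac\eta\ell\,df_{\vartheta,y}(\eta).$$
For fixed $\eta$, the sum of $\eta/\ell$ over the levels with $60a\ell\ge\eta$ is at most $120a$. The total variation of $f_{\vartheta,y}$ is at most $1/\alpha$. Hence the sum over all levels is at most $CL/\alpha$.

Some choice of the points therefore gives $\Psi\le CL\log d$. Together with (6.2) and Steps 2 and 3, this proves the lemma. ∎

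**6.4. The upper bound.** An *$a_0$-Lipschitz domain* of center $z$ and size $R$ is a set
$$\{z+te^{i\vartheta}:0\le t<R\,r(\vartheta)\},$$
where $r$ is $a_0$-Lipschitz with values in $[1/(1+a_0),1]$. We use the following result.

**Theorem (Jones [10, Theorem 2]; see also [9, Chapter X]).** *There is an absolute constant $a_0$ with the following property. Every compact connected planar set $\Gamma$ of finite length is contained in a connected set $\tilde\Gamma$ of length at most $a_0|\Gamma|$ whose bounded complementary components are $a_0$-Lipschitz domains. The boundaries of these domains have total length at most $a_0|\Gamma|$.*

Fix such a decomposition for each $J\in\mathcal L^{\rm c}_\Lambda$, and take any prior. The domains inside the frame, which we call *pieces*, cover the image up to a null set. Each piece carries a single label, and their sizes sum to at most $C\Lambda$.

Let $\eta>0$ be a small absolute constant. The pieces of size less than $1/\eta$ have total area at most $C\Lambda$. By (3.2) and subadditivity, they contribute at most $C\Lambda$ to
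$$\sum_xI_x(J(x))=\int\sum_k\mathcal E_\xi(J(\xi)=k)\,d\xi.$$

*Anchor* every other piece, of size $R$, at a dyadic square $Q$ that contains its center and has side $\ell\in(\eta R/2,\eta R]$. For small $\eta$ the square lies inside the piece, so distinct pieces have distinct anchors.

The piece also has the form required by Lemma 6.4 about the center $o$ of $Q$, with $L=\ell$ and an absolute constant $a$. Indeed, its defining function $|\xi-z|-R\,r(\arg(\xi-z))$ is Lipschitz outside the disc of center $z$ and radius $R/(2+2a_0)$. For small $\eta$, it increases there at rate at least $1/2$ along every ray from $o$. Let $Q^*$ be the disc of center $o$ and radius $a\ell$, which contains the piece.

Let $A_Q$ be the event that a piece is anchored at $Q$. On this event, call the piece $O_Q$ and its label $k_Q$. Put $A_{Q,k}=A_Q\cap\{k_Q=k\}$. Subadditivity and (3.3) give
$$\begin{aligned}\sum_xI_x(J(x))\le C\Lambda&+\sum_Q\int_{Q^*}\mathcal E_\xi(A_Q)\,d\xi\\&+\sum_Q\mathbb P(A_Q)\int_{Q^*}I_\xi(k_Q\mid A_Q)\,d\xi\\&+\sum_{Q,k}\mathbb P(A_{Q,k})\int I_\xi(\mathbf 1_{O_Q}(\xi)\mid A_{Q,k})\,d\xi.\end{aligned}$$
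We have $\sum_Q\ell(Q)\mathbb P(A_Q)\le C\Lambda$. The three sums are bounded as follows.

- *Positions.* At each scale the anchors are $a_0\Lambda$-tied, since they lie near $\tilde\Gamma$, which contains the corners of the image. Summing Lemma 6.3 over the scales gives $C\Lambda\log d$.
- *Labels.* For any probability vector, $\sum_kh(\rho_k)\le\log(eK)$. Lemma 3.3 then gives $C\Lambda\log K$.
- *Shapes.* Lemma 6.4, applied to the conditioned priors, gives $C\Lambda(\log d)^{3/2}$.

Proposition 3.1 completes the proof of Theorem 6.1. ∎

## 7. Conclusion

The local collaboration proposed in [6] is possible in principle for any denoisers, including PARIGI and its variational competitors. For arbitrary contours, its worst-case price has exact order $\min\{N,\Lambda\log(KN/\Lambda)\}$. For connected contours and fixed $K$, in the range of Theorem 6.1, the price per unit length is still unbounded, but it grows only like a power of $\log\log N$.

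These results have limits. The noise parameters are known, and the constants, which involve $\mathsf P^{-1}$, may be large. The combined denoiser comes from a convex problem of exponential size, so we provide no practical algorithm. The lower bounds concern the worst denoisers, and a particular pair may be cheaper to combine. Finally, the two bounds of Theorem 6.1 match when $\log K\ge(\log\log N)^{3/2}$, but differ by a factor $\sqrt{\log\log N}$ for fixed $K$. Replacing the exponent $3/2$ by 1 in Lemma 6.4 would close this gap.
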